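\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Immune networks: spin-glass selection of parallel responses\\ at medium load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An associative network of $N$ T-clones that stores $P\sim N^\delta$ patterns of density $N^{-\gamma}$ can signal to many B-clones at once. In the existing theory the $2^P$ possible responses, which specify whether each clone expands or contracts, are degenerate. We prove that the disorder lifts this degeneracy, and obtain three results. First, we determine the next term of the quenched free energy, with its exact constant, for all $\gamma,\delta\in(0,1)$ and all positive temperatures below the critical one. As the load grows, this term is given by free spins, a Viana--Bray model, and the ground states of Sherrington--Kirkpatrick, mixed $p$-spin and spherical spin glasses. Second, all responses have the same weight, to exponential order, below the percolation line $\delta=2\gamma-1$, whereas in the parallel retrieval region above it equilibrium is carried by only $e^{o(P)}$ of them. Third, we find the scale of the bias needed to impose a prescribed response. No replica ansatz is used.
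\end{abstract}

\section{Introduction}

Hebbian networks whose patterns have blank entries can recall several patterns together \cite{multi}. This has made them a useful model of the coordination of B-lymphocytes by T-lymphocytes. For $N$ T-clones, $P\sim N^\delta$ B-clones and link probability of order $N^{-\gamma}$, the present picture is the following.
\begin{itemize}
\item Agliari, Annibale, Barra, Coolen and Tantari \cite{medium} computed the free energy to order $N$ for $\delta<1$, by steepest descent among states whose nonzero overlaps have equal size. They found recall of all patterns for $\delta\le\gamma$ and vanishing overlaps for $\delta>\gamma$. They also located the percolation line $\delta=2\gamma-1$, which leaves no trace in that free energy.
\item Bartolucci and Annibale \cite{BA} studied the dynamics, and found that interference destabilizes the states with equal overlaps at low temperature. Three-state neurons were considered recently in \cite{BEG}.
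\item The finitely connected case $\gamma=\delta=1$ has been treated by replica and cavity methods \cite{saturation,scalefree}. For undiluted patterns at extensive load, the free energy to order $N$ is now known rigorously \cite{hop1,hop2}.
\end{itemize}

The calculations at medium load replace a sum over T-clones by its mean. The result is even in each overlap separately, so a state that recalls all patterns comes in $2^P$ copies. Yet the signs are the content of the response, since they decide which clones expand and which are suppressed. To learn which copies occur in equilibrium, one has to go beyond order $N$. We do so throughout the medium load regime, and show that the signs form a spin glass of their own.

Several ideas come from earlier work. For finitely many patterns, the selection among degenerate Hopfield states by Gaussian fluctuations of the disorder is due to K\"ulske \cite{kulske} and to Bovier, van Enter and Niederhauser \cite{BEN}. Spin-glass ground states appear as square-root corrections in random optimization problems of large degree \cite{DMS,sen,panchenko,jones}. We use Lindeberg's method as in \cite{chatterjee} and superadditivity as in \cite{GT}. The Fourier comparison of infinitely divisible laws with the Gaussian can be found in \cite{KKV}. The difficulty here is that the order parameter is continuous and of growing dimension, while the force that fixes its amplitudes may vanish as $N\to\infty$.

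Section 2 defines the model and states the results. Section 3 derives fluctuation bounds from the structure of the graph, and Section 4 examines the averaged free energy near its optimum. Sections 5 and 6 treat loads up to and above the percolation line. Section 7 concludes, and two appendices contain supporting calculations.

\section{Statistical mechanical model and phase diagram}

\subsection{The model}

The T-clones have states $\sigma_i=\pm1$, $i\le N$. The B-clones have sizes $b_\mu\in\R$, $\mu\le P$, with standard Gaussian prior ${\rm D}b$. The cytokine variables $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $p/2$ each, and zero otherwise. We assume
\[
p=cN^{-\gamma},\qquad P/N^\delta\to\alpha,\qquad \gamma,\delta\in(0,1),\qquad c,\alpha>0,
\]
and write $n=Np$, $\lambda=Pp$ and $\kappa=n\lambda$. The partition function is
\[
Z=\sum_\sigma\int{\rm D}b\,\exp\Big(\sqrt{\beta/n}\sum_{i,\mu}\xi_i^\mu\sigma_ib_\mu\Big)
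=\sum_\sigma\exp\Big(\frac{\beta}{2n}\sum_\mu\Big(\sum_i\xi_i^\mu\sigma_i\Big)^2\Big).
\]
Our $\beta$ is the product $\beta c$ of \cite{medium}, whose critical value is $1$. We fix $\beta>1$ throughout.

Put $x=\sqrt{\beta/n}\,b$. Given $\sigma$, the variable $x_\mu$ is $\beta$ times the overlap $n^{-1}\sum_i\xi_i^\mu\sigma_i$, plus Gaussian noise of variance $\beta/n$. We call $s={\rm sgn}(b)\in\{\pm1\}^P$ the \emph{response}. Let $O_s$ be the closed orthant with signs $s$, let $\xi_i=(\xi_i^\mu)_\mu$, and let $L=\log\cosh$. Summing over $\sigma$ gives $Z=\sum_sZ(s)$, where
\begin{equation}\label{Zs}
Z(s)=2^N\Big(\frac n{2\pi\beta}\Big)^{P/2}\int_{O_s}e^{S(x)}dx,\qquad
S(x)=\sum_iL(\xi_i\cdot x)-\frac n{2\beta}|x|^2 .
\end{equation}
The equilibrium probability of a response is $G(s)=Z(s)/Z$. We set $\Phi=\E S/N$ and $\Phi^*=\max\Phi$, both at finite $N$. Steepest descent amounts to $\log Z\approx N\log2+N\Phi^*$.

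\subsection{The effective spin glasses}

Let $\zeta$ be an even power series with non-negative coefficients and $\zeta'(1)<\infty$. Let $H$ be the centred Gaussian process on the sphere $|y|^2=P$ with covariance $P\zeta(y\cdot y'/P)$. For $\theta\ge0$ define
\[
\cE_{\rm Is}(\zeta)=\lim_{P\to\infty}\frac1P\,\E\max_{y\in\{\pm1\}^P}H(y),\qquad
\cE_{\rm sph}(\zeta,\theta)=\lim_{P\to\infty}\frac1P\,\E\max_{|y|^2=P}\Big[H(y)-\theta\sum_\mu(y_\mu^2-1)^2\Big].
\]
The first is given by the zero-temperature Parisi formula \cite{AC}. In particular $\cE_{\rm SK}=\cE_{\rm Is}(q^2/2)\approx0.763$ is the Sherrington--Kirkpatrick constant.

\emph{For $\delta<\gamma$}, let $m>0$ solve $m=\tanh\beta m$, and put
\[
x_*=\beta m,\qquad \tanh J=m^2,\qquad
c_0=\frac{\beta m^2}{2[1-\beta(1-m^2)]}-\frac12\log[1-\beta(1-m^2)].
\]
The Viana--Bray pressure is $\mathcal V(\kappa_*)=\lim P^{-1}\E\log\sum_s\exp(J\sum_e\pm s_{\mu_e}s_{\mu'_e})$. Here there are Poisson$(\kappa_*P/2)$ edges, with independent uniform endpoints and signs. This limit exists \cite{FL}, and $\mathcal V(0)=\log2$.

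\emph{For $\delta=\gamma$}, put $\lambda_*=\alpha c$ and $w(t)=1/[t\sinh(\pi t/2)]$. Integrals over $t$ run over $(0,\infty)$. For probability measures $\nu$ on $[0,2\beta]$ let
\begin{equation}\label{Psi}
\psi_\nu(t)=\lambda_*\int(1-\cos tu)\,d\nu(u),\qquad
\Psi(\nu)=\int w\,(1-e^{-\psi_\nu})\,dt-\frac{\lambda_*}{2\beta}\int u^2d\nu(u).
\end{equation}
We shall see that $\Psi$ has a unique maximizer $\nu_*$, carried by finitely many positive points. Let $\cA=\pm\,{\rm supp}\,\nu_*$ and $\hat w=we^{-\psi_{\nu_*}}$. For a law $\pi$ on $\cA^2$ put
\begin{gather}
\Gamma(\pi)=\iint\hat w(t)\hat w(t')\big[e^{\lambda_*A_\pi}\cosh(\lambda_*B_\pi)-1\big]dt\,dt',\label{Gamma}\\
A_\pi=\int(1-\cos tu)(1-\cos t'u')\,d\pi(u,u'),\qquad B_\pi=\int\sin tu\,\sin t'u'\,d\pi(u,u').\nonumber
\end{gather}
Write $\nu_x$ for the empirical law of the $|x_\mu|$, and $\pi_{xx'}$ for that of the pairs $(x_\mu,x'_\mu)$. Let $H$ be the centred Gaussian process on $\cA^P$ with covariance $P\Gamma(\pi_{xx'})$. Choose empirical laws $\nu_P\to\nu_*$ on ${\rm supp}\,\nu_*$, and set
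\[
\cE_\Gamma=\lim_{P\to\infty}P^{-1}\E\max\{H(x):\nu_x=\nu_P\}.
\]

\emph{For $\delta>\gamma$}, let $z,z'$ be standard Gaussians with correlation $q$. Let $a>0$ solve $\beta\,\E\sech^2(az)=1$, and put
\[
\zeta_\beta(q)={\rm Cov}\big(L(az),L(az')\big),\qquad k=\frac{a^4}{24}\int w(t)\,t^4e^{-a^2t^2/2}dt .
\]
Appendix A shows that these processes and limits exist.

\subsection{Phase diagram}

\begin{theorem}\label{T1}
For all $\gamma,\delta\in(0,1)$ and $\beta>1$,
\[
\E\log Z=N\log2+N\Phi^*+\Delta\,(\cE+o(1)),
\]
where $\Delta$ and $\cE$ are as follows.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll|ll}
\hline
&regime&$\Delta$&$\cE$\\ \hline
I&$\delta<2\gamma-1$&$P$&$c_0+\log2$\\
II&$\delta=2\gamma-1$&$P$&$c_0+\mathcal V(\alpha c^2)$\\
III&$2\gamma-1<\delta<\gamma$&$\lambda\sqrt{NP}$&$J\,\cE_{\rm SK}$\\
IV&$\delta=\gamma$&$\sqrt{NP}$&$\cE_\Gamma$\\
V&$\gamma<\delta<(1+2\gamma)/3$&$\sqrt{NP}$&$\cE_{\rm Is}(\zeta_\beta)$\\
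VI&$\delta=(1+2\gamma)/3$&$\sqrt{NP}$&$\cE_{\rm sph}\big(\zeta_\beta,\,k/(c\alpha^{3/2})\big)$\\
VII&$(1+2\gamma)/3<\delta<1$&$\sqrt{NP}$&$\int_0^1\zeta_\beta''(q)^{1/2}dq$\\ \hline
\end{tabular}
\end{center}
If $\delta\ne\gamma$ and $N$ is large, then $\Phi^*=\max_u\Phi(u,\dots,u)$ exactly. If $\delta=\gamma$ and $\beta$ is close enough to $1$, then $\nu_*$ is a point mass and $\cE_\Gamma$ is of the form $\cE_{\rm Is}(\zeta)$.
\end{theorem}

For random quantities, $o(\cdot)$ refers to convergence in $L^1$.

\begin{theorem}\label{T2}
\begin{itemize}
\item[(a)] In regime I, $\max_s|\log G(s)+P\log2|=o(P)$. In regime II, $\max_s|\log G(s)-\log G_{\rm VB}(s)|=o(P)$. Here $G_{\rm VB}$ is the Ising measure with a coupling $J\xi_i^\mu\xi_i^{\mu'}$ for each T-clone $i$ linked to exactly two B-clones $\mu,\mu'$.
\item[(b)] In regimes III--V there is a random set $\mathcal S$ of responses with $\log|\mathcal S|=o(P)$ and $G(\mathcal S)\to1$ in probability. In regimes III and V, any deterministic response $s^0$ has $\log G(s^0)=-\cE\Delta+o(\Delta)$.
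\item[(c)] In regimes III--V, let $s^0$ be deterministic and $h=h_N\ge0$. Draw $s$ with weight proportional to $G(s)e^{h\,s\cdot s^0}$. Then $s\cdot s^0/P$ tends in probability to $0$ if $hP/\Delta\to0$, and to $1$ if $hP/\Delta\to\infty$.
\end{itemize}
\end{theorem}

Regimes I--IV make up the parallel retrieval region of \cite{medium}. Below, $N$ is large and $C$ denotes constants independent of $N$.

\section{Topological properties and fluctuation bounds}

\subsection{Degrees and spectrum}

Let $n_\mu=\sum_i|\xi_i^\mu|$ and $\rho_i=\sum_\mu|\xi_i^\mu|$ be the degrees in the bipartite graph. Let $d_\mu=\sum_i|\xi_i^\mu|(\rho_i-1)$ count the two-step paths from $\mu$ to other B-clones. For $\lambda\le1$,
\begin{equation}\label{dmu}
\E e^{d_\mu}=\big[1-p+p(1+p(e-1))^{P-1}\big]^N\le e^{C\kappa},\qquad\text{so}\qquad \E\max_\mu d_\mu\le\log P+C\kappa .
\end{equation}

Outside an event of probability smaller than every power of $N$,
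\begin{equation}\label{good}
\max_\mu|n_\mu-n|\le n^{2/3},\qquad \sum_i(\xi_i\cdot x)^2\le2n|x|^2\quad\text{for all }x .
\end{equation}
The first bound is Chernoff's. For the second, take $\ell=N^\eta$ with $\max(0,\delta-\gamma)<\eta<1-\gamma$. Then all $\rho_i\le\ell$, except with probability $N2^{-\ell}$. The matrices $\xi_i\xi_i^{\top}1_{\rho_i\le\ell}$ are independent and positive semidefinite, with norm at most $\ell$. Their sum has mean $n'I$, where $n/2\le n'\le n$. By the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}, its norm exceeds $2n'$ with probability at most $P(e/4)^{n'/\ell}$.

The functions of $\xi$ estimated below, including $\log Z(s)$, are bounded by powers of $N$. We may therefore discard events of such small probability.

\subsection{Fluctuations of the landscape}

Define
\[
X_i(x)=\begin{cases}L(\xi_i\cdot x)-\sum_\mu|\xi_i^\mu|L(x_\mu)&\text{if }\delta<\gamma,\\ L(\xi_i\cdot x)&\text{if }\delta\ge\gamma.\end{cases}
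\]
For $\delta<\gamma$ this vanishes unless $\rho_i\ge2$, and
\begin{equation}\label{split}
S(x)=\sum_\mu\Big[n_\mu L(x_\mu)-\frac{nx_\mu^2}{2\beta}\Big]+\sum_iX_i(x),\qquad |\partial_\mu X_i|\le2|\xi_i^\mu|1_{\rho_i\ge2}.
\end{equation}
If $i$ is linked to $\mu$ and $\mu'$ only, then $L(2x_*)=2J$ gives
\begin{equation}\label{pair}
X_i(x_*s)=J\xi_i^\mu\xi_i^{\mu'}s_\mu s_{\mu'}+J-2L(x_*).
\end{equation}

In regimes III--VII write $\Delta=\sqrt{NPv}$, so that $v=\lambda^2$ in III and $v=1$ otherwise. Note that $\Delta/P$ grows like a positive power of $N$. Put $\|x\|=|x|/\sqrt P$ for $\delta\le\gamma$ and $\|x\|=\sqrt p\,|x|$ for $\delta>\gamma$. Let
\[
\cB=\{x:\ \max_\mu|x_\mu|\le2\beta,\ \|x\|\le3\beta\},\qquad \bar X_i=X_i-\E X_i,\qquad Y=\Delta^{-1}\sum_i\bar X_i .
\]
We call a sequence of processes $Y$ \emph{regular} if
\[
\E\sup|Y|^2\le C\qquad\text{and}\qquad \lim_{\eps\to0}\limsup_{N\to\infty}\E\sup_{\|x-x'\|\le\eps}|Y(x)-Y(x')|=0 .
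\]

\begin{lemma}\label{regular}
In regimes III--VII, $Y$ is regular on $\cB$, and $\E\big[|\bar X_i(x)|^3e^{|\bar X_i(x)|}\big]\le Cv$ for $x\in\cB$.
\end{lemma}

\begin{proof}
We have $\sum_i(X_i(x)-X_i(x'))^2\le\Theta\|x-x'\|^2$ for a random $\Theta$ with $\E\Theta\le CNv$. For $\delta\ge\gamma$ this follows from \eqref{good}. In III, \eqref{split} and Cauchy--Schwarz allow $\Theta=8P\max_\mu d_\mu$, and \eqref{dmu} applies with $\kappa\gg\log P$ and $P\kappa=N\lambda^2$.

Symmetrize with independent signs and condition on $\xi$. The resulting process is sub-Gaussian for the metric $\sqrt\Theta\,\|\cdot\|$, and $\cB$ is covered by $(C/u)^P$ balls of radius $u$. Dudley's bound \cite{VW} shows that the supremum of $|Y(x)-Y(x')|$ over $\|x-x'\|\le\eps$ has $L^2$ norm at most $C\int_0^\eps\sqrt{\log(C/u)}\,du$. Since $Y(0)=0$, regularity follows.

For $\delta\ge\gamma$, the moment bound follows from $|X_i|\le|\xi_i\cdot x|$ and $\E e^{\pm2\xi_i\cdot x}\le e^{Cp|x|^2}\le C$. In III it follows from $|X_i|\le C\rho_i1_{\rho_i\ge2}$ and ${\rm Prob}(\rho_i=j)\le\lambda^j/j!$.
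\end{proof}

A \emph{cost} is a sequence of deterministic functions $U:\cB\to[0,\infty]$ that are even in each coordinate and have minimum zero. Write $U\succeq U'$ if, whenever $U(x)$ stays bounded along a subsequence, there are points $x'$ with $\|x-x'\|\to0$ and $U'(x')\le U(x)+o(1)$. Two costs are \emph{equivalent} if this holds in both directions.

\begin{lemma}\label{transfer}
If $Y$ is regular and $U\succeq U'$, then
$\E\max_s\big[\sup_{\cB\cap O_s}(Y-U)-\sup_{\cB\cap O_s}(Y-U')\big]_+\to0$.
The same holds with a centred sphere in place of $\cB$.
\end{lemma}

\begin{proof}
Fix $B,\eps>0$. On the event $\sup|Y|\le B$, only points with $U(x)\le2B$ matter, since $U$ has a zero in every orthant. For large $N$ each such point has an $x'$ within distance $\eps$ with $U'(x')\le U(x)+\eps$. By evenness $x'$ can be taken in the same orthant. The bracket is then at most $\eps$ plus the modulus of continuity of $Y$ at $\eps$. Off this event the bracket is at most $2\sup|Y|$, which contributes at most $C/B$.
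\end{proof}

\section{The averaged free energy near its optimum}

Every maximizer of $\Phi$ lies in $\cB$. Indeed $\partial_\mu\Phi=0$ gives $|x_\mu|\le\beta$, and $\Phi\ge0$ gives $\sqrt p\,|x|\le2\beta$. Integrating the sine transform $\tanh u=\int t\,w(t)\sin tu\,dt$ gives $L(u)=\int w(t)(1-\cos tu)\,dt$. Hence
\begin{equation}\label{fourier}
\Phi(x)=\int w\,(1-\chi_x)\,dt-\frac p{2\beta}|x|^2,\qquad \chi_x(t)=\prod_\mu(1-p+p\cos tx_\mu).
\end{equation}
The product formula for $\cosh$ shows that
\begin{equation}\label{mix}
\sech^2u=\E e^{-\tau u^2/2},
\end{equation}
where $\tau>0$ is a sum of independent exponential variables with $\E\tau=2$. Thus, for every $r\ge0$, the function
\begin{equation}\label{Fr}
F_r(u)=\frac{\E\tanh(\sqrt u+rz)}{\sqrt u}=\int_0^1\E\Big[(1+\tau r^2)^{-1/2}\exp\Big(-\frac{\tau y^2u}{2(1+\tau r^2)}\Big)\Big]dy
\end{equation}
has a continuous and strictly negative derivative on $[0,\infty)$.

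In each of the regimes III--VII we now define a set $T\subset\cB$ and a cost $U$, which equals $+\infty$ off $T$. In IV--VII we show that $U$ is equivalent to $U_0=N(\Phi^*-\Phi)/\Delta$.

\subsection{Weak interference: $\delta<\gamma$}

Here $\lambda\to0$. Use the variables $u_\mu=x_\mu^2\in[0,4\beta^2]$, and note that $|\partial_u^j\cos(t\sqrt u)|\le t^{2j}$ for $j=1,2$. By \eqref{fourier}, the Hessian of $\Phi/p$ has diagonal entries $\frac12F_0'(u_\mu)+O(\lambda)$ and off-diagonal entries $O(p)$. It is therefore at most $-I/C$. So the maximizer in $u$ is unique, and by symmetry it has equal entries $x_N^2$.

Since $\Phi(u,\dots,u)/\lambda=L(u)-u^2/2\beta+O(\lambda)$, we have $x_N\to x_*>0$. Strong concavity now gives
\begin{equation}\label{growth}
N(\Phi^*-\Phi(x))\ge c_1n\sum_\mu(|x_\mu|-x_N)^2\qquad(x\in\cB)
\end{equation}
for some constant $c_1>0$. In regime III we take $T=\{\pm x_*\}^P$ and $U=0$ on $T$.

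\subsection{Poisson interference: $\delta=\gamma$}

By \eqref{fourier} and dominated convergence, $\Phi(x)=\Psi(\nu_x)+o(1)$ uniformly on $\cB$. The functional $\Psi$ is continuous. It is strictly concave because $\nu\mapsto\psi_\nu$ is affine and injective. So it has a unique maximizer $\nu_*$.

Let $\Xi$ have characteristic function $e^{-\psi_{\nu_*}}$. The first-order condition says that $\nu_*$ is carried by the maximizers of
\[
V(u)=g(u)-\frac{u^2}{2\beta},\qquad g(u)=\int\hat w(t)(1-\cos tu)\,dt=\E L(u+\Xi)-\E L(\Xi).
\]
The function $V$ is analytic and $V'<0$ on $[\beta,\infty)$, so these maximizers are finite in number. Suppose that $0$ were one of them. Then $V''(0)\le0$, and $V$ would be strictly concave, because $g''(u)<g''(0)$ for $u\ne0$. This would force $\nu_*=\delta_0$ and $V''(0)=1-1/\beta>0$, a contradiction.

Take $T=\{x:\nu_x=\nu_P\}$ and $U=0$ on $T$. If $U_0(x)$ is bounded then $\nu_x\to\nu_*$, and matching the ordered amplitudes puts $x$ within $o(1)$ of $T$. This applies in particular to a maximizer of $\Phi$. Signed permutations preserve $\Phi$ and act transitively on $T$, so every point of $T$ is within $o(1)$ of a maximizer. Thus $U$ and $U_0$ are equivalent.

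At $\beta=1$, the value $\Psi(\nu)$ is the mean of $L(u)-u^2/2$ under the law with characteristic function $e^{-\psi_\nu}$. It is negative unless $\nu=\delta_0$. By compactness $\nu_*\to\delta_0$ as $\beta\downarrow1$, and then $g'(\sqrt u)/\sqrt u\to F_0(u)$ in $C^1[0,4]$. So for $\beta$ near $1$ the function $V$ has only one positive critical point, and $\nu_*$ is a point mass. Whenever it is, $A_\pi$ is constant and $B_\pi$ is proportional to the sign overlap $q$. Then $\Gamma$ is an even series in $q$ with non-negative coefficients, as claimed in Theorem \ref{T1}. In that case $V'=0$ is the amplitude equation of \cite{medium}.

\subsection{Gaussian interference: $\delta>\gamma$}

Here $\lambda\to\infty$. Write $x=ry/\sqrt\lambda$, with $r=\|x\|$ and $|y|^2=P$. Define
\[
\theta_N=\frac k\lambda\sqrt{\frac NP},\qquad M=1+\frac k{\theta_N},\qquad K=\sqrt{\lambda M},
\]
so that $M\ll K\ll\lambda$. In regimes V, VI and VII, $\theta_N$ tends to $\infty$, $k/(c\alpha^{3/2})$ and $0$ respectively. Let
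\[
Q(y)=\frac1P\sum_\mu y_\mu^4=1+\frac1P\sum_\mu(y_\mu^2-1)^2,\qquad Q_K(y)=\frac1P\sum_\mu y_\mu^2\min(y_\mu^2,K).
\]
In V take $T=\{\pm a/\sqrt\lambda\}^P$ and $U=0$ on $T$. In VI and VII take
\[
T=\{ay/\sqrt\lambda:\ |y|^2=P,\ \max_\mu y_\mu^2\le2K\},\qquad U=\theta_N(Q(y)-1)\ \text{ on }T.
\]
These sets lie in $\cB$, since $a=\beta\,\E[z\tanh az]<\beta$.

\begin{lemma}\label{quartic}
The costs $U$ and $U_0$ are equivalent.
\end{lemma}

\begin{proof}
Put $\varphi(r)=\E L(rz)-r^2/2\beta$. Since $\varphi'(r)=r(\E\sech^2(rz)-1/\beta)$, its unique maximizer is $a$. By \eqref{fourier}, $\Phi(x)=\varphi(r)-D(x)$, where
\[
D(x)=\int w(t)e^{-r^2t^2/2}(e^{\Lambda(t)}-1)\,dt,\qquad \Lambda(t)=\log\chi_x(t)+r^2t^2/2 .
\]
Let $f(u)=\cos u-1+u^2/2$. We have $(1-\cos u)^2\le Cf(u)$, and $-u-u^2\le\log(1-u)\le-u$ on $[0,\frac12]$. Hence
\[
(1-Cp)\,p\sum_\mu f(tx_\mu)\le\Lambda(t)\le p\sum_\mu f(tx_\mu),
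\]
and in particular $D\ge0$. Along any sequence with $r\to a$ we claim that
\begin{equation}\label{Dbounds}
\lambda D(x)\ge(k-o(1))Q_K(y),\qquad\text{and}\qquad \lambda D(x)\le(k+o(1))Q(y)\ \text{ if }Q(y)=o(\lambda).
\end{equation}
For the first bound, note that $f(u)\ge(1-o(1))u^2\min(u^2,u_0^2)/24$ uniformly in $u$ as $u_0\to0$. Take $u_0^2=t^2r^2K/\lambda$, and use $e^\Lambda-1\ge\Lambda$ and Fatou's lemma. For the second, use $e^\Lambda-1\le\Lambda e^\Lambda$ and $\Lambda\le t^4r^4Q/(24\lambda)\to0$. Dominated convergence applies because $e^{\Lambda-r^2t^2/2}\le1$.

We also need a truncation. If $Q_K(y)=O(M)$, set to zero the coordinates with $y_\mu^2>K$ and rescale to the sphere. The fraction of $|y|^2$ removed is at most $Q_K/K\to0$. The new point $\tilde y$ therefore satisfies
\begin{equation}\label{clip}
|\tilde y-y|^2=o(P),\qquad \max_\mu\tilde y_\mu^2\le2K,\qquad 1\le Q(\tilde y)\le(1+o(1))Q_K(y).
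\end{equation}

Taking $r=a$ and $y\in\{\pm1\}^P$ in \eqref{Dbounds} gives $\lambda(\varphi(a)-\Phi^*)\le k+o(1)$. Suppose that $U_0(x)=(\theta_N/k)\lambda(\Phi^*-\Phi(x))$ is bounded. Then
\[
\varphi(a)-\varphi(r)+D(x)=O(M/\lambda)\to0 .
\]
So $r\to a$ and $Q_K(y)=O(M)$, and $\lambda(\varphi(a)-\Phi(x))\ge(k-o(1))Q(\tilde y)$. Applied to a maximizer, this shows that $\lambda(\varphi(a)-\Phi^*)\to k$. Consequently
\[
U_0(x)\ge\theta_N\big[(1-o(1))Q(\tilde y)-1\big].
\]

In V this forces $Q(\tilde y)\to1$. Since $(|u|-1)^2\le(u^2-1)^2$, the point $x$ is within $o(1)$ of $T$. Conversely, by sign symmetry every point of $T$ is within $o(1)$ of a maximizer.

In VI and VII we have $\theta_NQ(\tilde y)=O(\theta_NM)=O(1)$, so $U(a\tilde y/\sqrt\lambda)\le U_0(x)+o(1)$. Conversely, if $U(x)$ is bounded then $\theta_NQ(y)$ is bounded and $Q(y)\le2K=o(\lambda)$. The second bound in \eqref{Dbounds} gives $U_0(x)\le U(x)+o(1)$.
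\end{proof}

Finally we show that a maximizer $x$ of $\Phi$ has exactly equal amplitudes. By Lemma \ref{quartic} it is within $o(1)$ of $T$, whose points have norm $a$ and vanishing coordinates. Hence $\chi_x(t)\to e^{-a^2t^2/2}$. Suppose that $u_1=x_1^2<u_2=x_2^2$ along a subsequence. By \eqref{fourier}, $(2/p)\partial_{u_1}\Phi=F(u_1,u_2)-1/\beta$ and $(2/p)\partial_{u_2}\Phi=F(u_2,u_1)-1/\beta$, where
\[
F(u,u')=\int w(t)\,\frac{t\sin t\sqrt u}{\sqrt u}\,\big(1-p+p\cos t\sqrt{u'}\big)\prod_{\mu>2}(1-p+p\cos tx_\mu)\,dt .
\]
By dominated convergence $F(u,u')\to F_a(u)$ in $C^1([0,\beta^2]^2)$. So $\partial_uF-\partial_{u'}F<0$ for large $N$, and $F(u_1,u_2)>F(u_2,u_1)$. This contradicts the optimality conditions $\partial_{u_1}\Phi\le0=\partial_{u_2}\Phi$.

\section{Medium storage up to the percolation line: weakly coupled responses}

We prove both theorems in regimes I and II. Here $\kappa\to\kappa_*$, with $\kappa_*=0$ in I and $\kappa_*=\alpha c^2$ in II. By \eqref{dmu} we may add the condition $\max_\mu d_\mu\le n^{1/6}$ to \eqref{good}.

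For $u$ near $1$, the function $uL(x)-x^2/2\beta$ on $[0,\infty)$ has a unique non-degenerate maximum $\omega(u)$, attained at $x_*+O(|u-1|)$. Uniformly in $u$, it lies between two concave parabolas with this vertex. Implicit differentiation gives $\omega''(1)=\beta m^2/[1-\beta(1-m^2)]$. Laplace's method yields
\[
I_\mu:=\sqrt{\frac n{2\pi\beta}}\int_0^\infty e^{n_\mu L(x)-nx^2/2\beta}dx=\frac{e^{n\omega(n_\mu/n)+o(1)}}{\sqrt{1-\beta(1-m^2)}} .
\]
Since $n_\mu$ has mean $n$ and variance $n(1-p)$, we get $\E\log I_\mu=n\omega(1)+c_0+o(1)$.

Let $\langle\cdot\rangle_\mu$ be the average defined by the integrand of $I_\mu$, and let $R=\sum_iX_i$. By \eqref{split}, $|\partial_\mu R|\le2d_\mu$. Using Jensen's inequality for the lower bound, we find for every $s$
\begin{equation}\label{low}
\Big|\log Z(s)-N\log2-\sum_\mu\log I_\mu-R(x_*s)\Big|\le\sum_\mu\log\big\langle e^{2d_\mu|x-x_*|}\big\rangle_\mu\le CPn^{-1/6}.
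\end{equation}
Likewise $|\partial_\mu\E R|\le2\kappa$, so the parabolic bound gives
\begin{equation}\label{lowmean}
N\Phi^*=nP\omega(1)+\E R(x_*s)+O(P/n).
\end{equation}

The T-clones with $\rho_i\ge3$ contribute at most $C\sum_i\rho_i1_{\rho_i\ge3}$ to $|R(x_*s)|$. This has mean $O(N\lambda^3)=o(P)$. The number of T-clones with $\rho_i=2$ is binomial, with mean $\kappa_*P/2+o(P)$. Hence \eqref{pair} gives, uniformly in $s$,
\[
R(x_*s)-\E R(x_*s)=J\sum_{i:\rho_i=2}\xi_i^{\mu_i}\xi_i^{\mu_i'}s_{\mu_i}s_{\mu_i'}+o(P),
\]
where $\mu_i,\mu_i'$ are the neighbours of $i$. These pairs and their signs are independent and uniform. So, up to $o(P)$ edges, the sum is the Viana--Bray Hamiltonian, and in regime I it is $o(P)$. Now \eqref{low} proves Theorem \ref{T2}(a). Summing over $s$, taking expectations and subtracting \eqref{lowmean} proves Theorem \ref{T1} in regimes I and II.

\section{Medium storage above the percolation line: glassy responses}

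\subsection{Reduction to a ground state problem}

Consider regimes III--VII and assume \eqref{good}. The derivative of $S$ with respect to $|x_\mu|$ is at most $2n-n|x_\mu|/\beta$. Moreover $S(x)\ge0$ implies $n|x|^2/2\beta\le\sqrt{2nN}\,|x|$. So the maximum of $S$ over each orthant is attained in $\cB$.

On the box $[-3\beta,3\beta]^P$ we have $|\partial_\mu S|\le5n$. Beyond it, $S$ decreases at rate at least $n$ in each coordinate. Integrating over a cube of side $1/n$ for the lower bound, we obtain
\[
(e^{-5}/n)^P\le e^{-\max_{O_s}S}\int_{O_s}e^Sdx\le(3\beta+1/n)^P .
\]
Thus $\log Z(s)=N\log2+\max_{\cB\cap O_s}S+O(P\log N)$, and $P\log N=o(\Delta)$.

We claim that there is a random $A_N$, with $\E A_N=N\log2+N\Phi^*$, such that
\begin{equation}\label{reduction}
\max_s\Big|\log Z(s)-A_N-\Delta\sup_{T\cap O_s}(Y-U)\Big|=o(\Delta).
\end{equation}
In IV--VII we have $S=N\Phi^*+\Delta(Y-U_0)$. The claim then follows from Section 4 and Lemma \ref{transfer}, with $A_N$ deterministic.

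In III we have $S=N\Phi+\sum_\mu(n_\mu-n)L(x_\mu)+\Delta Y$. Take $A_N=N\log2+N\Phi^*+L(x_N)\sum_\mu(n_\mu-n)$. Since $L$ is even and $1$-Lipschitz, \eqref{growth} gives
\[
N\log2+S(x)-A_N\le\Delta Y(x)-\frac{c_1n}2\sum_\mu(|x_\mu|-x_N)^2+\frac1{2c_1n}\sum_\mu(n_\mu-n)^2 .
\]
The last term has mean $O(P)=o(\Delta)$. The cost $U'(x)=(c_1n/2\Delta)\sum_\mu(|x_\mu|-x_N)^2$ satisfies $U'\succeq U$, because $nP/\Delta=\sqrt{N/P}\to\infty$ and $x_N\to x_*$. Lemma \ref{transfer} gives the upper bound in \eqref{reduction}. For the lower bound, use $N\log2+S(x_Ns)-A_N=\Delta Y(x_Ns)$ and the regularity of $Y$.

\subsection{Computation of the free energy}

Let $H$ be the following Gaussian process on $T$. In III it has $\zeta(q)=J^2q^2/2$, in the variable $y=x/x_*$. In IV it has covariance $P\Gamma$. In V--VII it has $\zeta=\zeta_\beta$, in the variable $y=\sqrt\lambda\,x/a$. The process $H/P$ is regular by Appendix A. We claim that, uniformly in $x,x'\in T$,
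\begin{equation}\label{cov}
v^{-1}\E\big(\bar X_i(x)-\bar X_i(x')\big)^2=P^{-1}\E\big(H(x)-H(x')\big)^2+o(1).
\end{equation}
\begin{itemize}
\item In III, ${\rm Prob}(\rho_i=2)\sim\lambda^2/2$, and larger degrees contribute $O(\lambda^3)$. By \eqref{pair} both sides equal $J^2(1-q^2)+o(1)$, with $q=y\cdot y'/P$.
\item In IV, pass to a subsequence on which $\pi_{xx'}\to\pi$. Then $(\xi_i\cdot x,\xi_i\cdot x')$ tends in law to a pair $(\Xi,\Xi')$ with characteristic function $\exp[-\lambda_*\int(1-\cos(tu+t'u'))\,d\pi]$. Hence
\[
\E\cos t\Xi\cos t'\Xi'=e^{-\psi_{\nu_*}(t)-\psi_{\nu_*}(t')}\,e^{\lambda_*A_\pi}\cosh(\lambda_*B_\pi),
\]
and ${\rm Cov}(L(\Xi),L(\Xi'))=\Gamma(\pi)$.
\item In V--VII the coordinates of $x$ and $x'$ vanish uniformly. Along a subsequence with $y\cdot y'/P\to q$, the central limit theorem gives the limit $(az,az')$.
\end{itemize}
In the last two cases the moment bound of Lemma \ref{regular} gives convergence of the covariances. This proves \eqref{cov}. Appendix B deduces the following comparison.

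\begin{lemma}\label{lind}
Fix $t>0$. For any deterministic finite sets $T'\subset T$,
\[
\E\log\sum_{x\in T'}e^{tP(Y(x)-U(x))}=\E\log\sum_{x\in T'}e^{t(H(x)-PU(x))}+o(P).
\]
\end{lemma}

Partition $T$ into at most $(C/\eps)^P$ cells of diameter at most $\eps$. Form $T'$ by choosing in each cell a point where $U$ is within $\eps$ of its infimum on the cell. By regularity, restricting to $T'$ changes the expected suprema of $Y-U$ and $H/P-U$ by amounts that vanish with $\eps$. After division by $tP$, each logarithm in Lemma \ref{lind} is within $t^{-1}\log(C/\eps)$ of the corresponding maximum over $T'$. Letting $N\to\infty$, then $t\to\infty$, then $\eps\to0$, we get
\begin{equation}\label{univ}
\E\sup_T(Y-U)=\E\sup_T(H/P-U)+o(1).
\end{equation}

Now $0\le\log Z-\max_s\log Z(s)\le P\log2=o(\Delta)$. In view of \eqref{reduction}, it remains to show that the right side of \eqref{univ} tends to $\cE$. In III--V this is the definition of $\cE$.

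In VI and VII, \eqref{clip} shows that $U$ is equivalent to the cost $\theta_N(Q-1)$ on the whole sphere. By Lemma \ref{transfer} the right side of \eqref{univ} is $e_P(\theta_N)+o(1)$, where
\[
e_P(\theta)=\E\max_{|y|^2=P}\big[H(y)/P-\theta(Q(y)-1)\big].
\]
These functions are convex and converge pointwise, hence locally uniformly on $(0,\infty)$. This settles VI. For VII, rotation invariance lets us replace $Q(y)$ by $Q(\mathcal Oy)$, with $\mathcal O$ an independent uniform rotation. Evaluating at a maximizer of $H$, and using $\E Q(\mathcal Oy)\le3$, gives $e_P(0)-2\theta\le e_P(\theta)\le e_P(0)$. So the limit is $\cE_{\rm sph}(\zeta_\beta,0)$, which is evaluated in Appendix A.2. This completes the proof of Theorem \ref{T1}.

\subsection{Selection of responses}

We prove Theorem \ref{T2}(b,c). In regimes III--V the coordinates of points of $T$ take a bounded number of values, and $U=0$ on $T$. Let $\eta(x,x')$ be the smaller of the Hamming distances from $x$ to $x'$ and to $-x'$, divided by $P$. We first show that
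\begin{equation}\label{sep}
\E\big(H(x)-H(x')\big)^2\ge P\eta(x,x')^2/C .
\end{equation}
In III and V this follows from $\zeta(1)-\zeta(q)\ge\zeta(1)(1-q^2)$.

In IV, keep only the term $\lambda_*^2B_\pi^2/2$ in the expansion of \eqref{Gamma}. The other terms are positive semidefinite kernels, so the left side of \eqref{sep} is at least
\[
\frac{\lambda_*^2}{2P}\sum_{\mu,\mu'}\big[g_2(x_\mu,x_{\mu'})-g_2(x'_\mu,x'_{\mu'})\big]^2,\qquad
g_2(u,u')=\tfrac12\big[g(u+u')-g(u-u')\big].
\]
Since $g$ is even and strictly convex, $g_2(u,u)$ determines $|u|$, and $g_2(u,u')$ has the sign of $uu'$. Suppose first that $|x_\mu|\ne|x'_\mu|$ for at least $\eta P/2$ indices. Then one such pair of values occurs at least $\eta P/C$ times, and we restrict $\mu,\mu'$ to these indices. Otherwise the signs of $x$ and $x'$ agree on at least $\eta P/2$ indices and disagree on at least $\eta P/2$ indices. We then take $\mu$ from the first group and $\mu'$ from the second. In both cases \eqref{sep} follows.

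Let $\langle\cdot\rangle_t$ denote the average over independent samples $x,x'$ from the measure on $T$ proportional to $e^{tH}$. Gaussian integration by parts and \eqref{sep} give
\[
CP\ge\E\langle H\rangle_t\ge tP\,\E\langle\eta^2\rangle_t/C,\qquad\text{so}\qquad \E\langle\eta\rangle_t\le Ct^{-1/2}.
\]
Let ${\rm Ent}_t$ be the entropy of this measure. For fixed $x'$, compare it with the weights $e^{-BP\eta(x,x')}$ by Gibbs' inequality, and then average over $x'$. This gives
\[
\log\sum_Te^{tH}-t\max_TH\le{\rm Ent}_t\le\log2+CPe^{-B}+BP\langle\eta\rangle_t .
\]
Take $B=t^{1/4}$, and transfer the bound to $Y$ by Lemma \ref{lind} and \eqref{univ}. For the set $T_\eps=\{x\in T:Y(x)\ge\max_TY-\eps\}$ we obtain
\[
\limsup_{N\to\infty}P^{-1}\E\log|T_\eps|\le Ct^{-1/4}+t\eps .
\]
Hence $\log|T_{\eps_N}|=o(P)$ for every sequence $\eps_N\to0$.

Choose $\eps_N\to0$ so slowly that both $P$ and the error in \eqref{reduction} are $o(\eps_N\Delta)$. Let $\mathcal S$ be the set of sign vectors of points of $T_{\eps_N}$. With probability tending to one, every $s\notin\mathcal S$ has
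\begin{equation}\label{out}
G(s)\le e^{-\eps_N\Delta/2}\max_{s'}G(s').
\end{equation}
Summing over at most $2^P$ responses gives $G(\mathcal S)\to1$.

In III and V the set $T\cap O_{s^0}$ is a single point, where $Y$ has mean zero and variance $O(1/P)$. So \eqref{reduction} gives $\log G(s^0)=-\Delta\max_TY+o(\Delta)$. It remains to show that $\max_TY$ concentrates. Resample the row $\xi_i$. The maximum can decrease by at most $\Delta^{-1}(|X_i(\hat x)|+|X_i'(\hat x)|)$, where $\hat x$ is the original maximizer and $X_i'$ comes from the new row. Summed over $i$, the squares have mean at most $CNv/\Delta^2$, by Lemma \ref{regular} and the bound on $\Theta$ in its proof. The Efron--Stein inequality gives ${\rm Var}(\max_TY)\le C/P$. This proves (b).

For (c), let $hP=o(\Delta)$ and require also $hP=o(\eps_N\Delta)$. By \eqref{out} the biased measure is still carried by $\mathcal S$. The law of $\xi$ is invariant under reversing patterns, so we may take $s^0$ uniform and independent of $\xi$. Hoeffding's inequality and a union bound then give $\max_{s\in\mathcal S}|s\cdot s^0|=o(P)$.

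If instead $hP/\Delta\to\infty$, note that by \eqref{reduction} the oscillation of $\log G$ is $O(\Delta)$ in probability. So the biased weight of $\{s\cdot s^0<(1-\eps)P\}$ is at most $2^Pe^{O(\Delta)-\eps hP}\to0$. This completes the proof of Theorem \ref{T2}.

\section{Conclusions}

Parallel recall fixes the strength of the signals sent to the B-clones at order $N$, and their signs at the smaller order $\Delta$. The percolation line of \cite{medium} is where $\Delta$ overtakes the entropy $P\log2$ of the responses. Below it the clones choose their signs essentially freely. Above it, in the parallel retrieval region, equilibrium concentrates on the near-ground states of a spin glass. Imposing a prescribed response then takes a bias per clone of order $\Delta/P$, which diverges as a power of $N$.

Some questions remain. The constants in regimes II and VI, and in IV when $\nu_*$ has several atoms, are characterized here as thermodynamic limits of explicit models and not in closed form. Variational formulas for vector spin glasses with prescribed empirical law are given in \cite{vector}. We have not counted the responses in regimes VI and VII. Our results concern equilibrium, and they do not cover the boundaries $\delta=1$ and $\gamma=1$.

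\appendix

\section{The effective spin glasses}

\subsection{Existence of the limits}

The Hermite expansion of the even function $L(a\,\cdot)$ shows that $\zeta_\beta$ is an even series with non-negative coefficients and $\zeta_\beta(0)=0$. Gaussian integration by parts gives
\begin{equation}\label{zeta2}
\zeta_\beta''(q)=a^4\,\E\big[\sech^2(az)\sech^2(az')\big]\le a^4 .
\end{equation}
For any admissible $\zeta$ we have $\E(H(y)-H(y'))^2\le\zeta'(1)|y-y'|^2$, so $H/P$ is regular by Dudley's bound.

Restrict $H$ in dimension $P_1+P_2$ to the product of the two smaller spheres, or cubes. Since $\zeta$ is convex, its increments dominate those of the sum of independent processes on the two factors. The Sudakov--Fernique inequality for processes with equal means \cite[Theorem 2.2.3]{AT} shows that the expected maxima are superadditive. Hence $\cE_{\rm Is}$ and $\cE_{\rm sph}$ exist.

In \eqref{Gamma}, $A_\pi$ and $B_\pi^2$ are $O(t^2t'^2)$, and so are their derivatives in $\pi$. So the integral converges and $\Gamma$ is Lipschitz. With $\pi=\pi_{xx'}$, both $A_\pi$ and $B_\pi$ are positive semidefinite kernels in $(t,x),(t',x')$. The bracket is a series in them with non-negative coefficients, so $H$ exists. The Lipschitz property gives $\E(H(x)-H(x'))^2\le C|x-x'|^2$ on $\cA^P$, so $H/P$ is regular. Also, $\Gamma$ is convex, being an integral of exponentials of linear functions, and $\Gamma(\pi_{xx})$ depends only on $\nu_x$.

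Let $\cE_P$ be the quantity whose limit defines $\cE_\Gamma$. For $P'=jP+l$ with $0\le l<P$, consider the vectors made of $j$ blocks with amplitude law $\nu_P$, followed by $l$ fixed coordinates. On this set, the squared increments of $H$ are at least those of a sum of $j$ independent block processes, minus $CP$. This follows from the convexity and the Lipschitz property of $\Gamma$. Add to each point an independent Gaussian of variance $CP$. This removes the deficit and raises the expected maximum by $O(\sqrt{PP'})$. By Sudakov--Fernique, the expected maximum of $H$ over the set is at least $jP\cE_P-O(\sqrt{PP'})$.

Each of these vectors is close to one with amplitude law $\nu_{P'}$, at a distance that vanishes as $P'\to\infty$ and then $P\to\infty$. Regularity gives $\liminf_{P'}\cE_{P'}\ge\limsup_P\cE_P$. It also shows that the limit does not depend on the choice of $\nu_P$.

\subsection{The spherical constant}

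For polynomial $\zeta$ with $\zeta(0)=0$, Jagannath and Tobasco \cite[Theorem 1.3 and (1.2.3)]{JT} proved that
\[
\cE_{\rm sph}(\zeta,0)=\frac12\min_\phi\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)dq,
\]
where $\phi\ge0$ ranges over continuous, non-increasing, concave functions. An equivalent formula is due to Chen and Sen \cite{CS}.

We show that $\phi=(\zeta_\beta'')^{-1/2}$ is admissible. Insert \eqref{mix} in \eqref{zeta2}, with independent copies $\tau,\tau'$. The Gaussian integral gives
\[
\phi=a^{-2}\big(\E f^{-2}\big)^{-1/2},\qquad f(q)=\big[(1+a^2\tau)(1+a^2\tau')-a^4\tau\tau'q^2\big]^{1/4}.
\]
Each $f$ is positive, non-increasing and concave on $[0,1]$. The power mean of exponent $-2$ is increasing and concave, by the reverse Minkowski inequality. So $\phi$ inherits these properties.

Let $\zeta_j$ be the truncations of the series $\zeta_\beta$. The arithmetic-geometric mean inequality and the trial function $\phi$ give
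\[
\int_0^1(\zeta_j'')^{1/2}dq\le\cE_{\rm sph}(\zeta_j,0)\le\int_0^1(\zeta_\beta'')^{1/2}dq .
\]
By Dudley's bound, truncation changes $\cE_{\rm sph}$ by at most $C(\zeta_\beta'(1)-\zeta_j'(1))^{1/2}\to0$. Hence $\cE_{\rm sph}(\zeta_\beta,0)=\int_0^1(\zeta_\beta'')^{1/2}dq$. By Cauchy--Schwarz this is strictly below the replica-symmetric value $\zeta_\beta'(1)^{1/2}$, for every $\beta>1$.

\section{Gaussian comparison}

We prove Lemma \ref{lind}. Let $\langle\cdot\rangle$ be any probability average, let $W$ be a function, and put $\Theta=\langle|W|^3e^{|W|}\rangle$. With $x,x'$ sampled independently,
\begin{equation}\label{taylor}
\Big|\log\langle e^W\rangle-\langle W\rangle-\tfrac14\big\langle(W(x)-W(x'))^2\big\rangle\Big|\le4\Theta .
\end{equation}
Indeed, if $\Theta\le1$ then $\langle e^{uW}\rangle\ge e^{-1}$ for $u\in[0,1]$. The third derivative of $\log\langle e^{uW}\rangle$ is then at most $8e\Theta$ in modulus, and Taylor's formula applies. If $\Theta>1$, use $0\le\log\langle e^W\rangle-\langle W\rangle\le\frac12\langle W^2\rangle+\Theta/6$ and $\langle W^2\rangle\le\Theta^{2/3}$.

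Put $b=tP/\Delta$, so that $b\to0$ and $Nb^2v=t^2P$. Let $H_i$ be independent copies of $H$, and set $W_i=b\bar X_i$ and $W_i'=b\sqrt{v/P}\,H_i$. Then $\sum_iW_i=tPY$, while $\sum_iW_i'$ has the law of $tH$.

Replace the $W_i$ by the $W_i'$ one at a time. At step $i$, apply \eqref{taylor} to both, under the Gibbs measure on $T'$ defined by $U$ and all the other terms. This measure is independent of $W_i$ and $W_i'$. The linear terms have mean zero. The means of the quadratic terms differ by $o(b^2v)$, by \eqref{cov}. Both remainders have mean $O(b^3v)$, by Lemma \ref{regular} and $\E H(x)^2\le CP$. The total error is $o(Nb^2v)=o(P)$. \qed

\end{document}
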